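# A Square Law for Model Selection with Right Censored Outcomes under an Unrestricted Outcome Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Keleş, van der Laan and Dudoit (2003) showed that cross-validation with right censored data matches an oracle when the censoring mechanism is estimated fast enough. We prove a converse that covers all selectors and arbitrary censoring models. The setting is squared error prediction of a binary outcome at a fixed horizon, with an unrestricted conditional law, under positivity and density bounds. Covariates may be time-dependent. Let $e_N$ be the minimax $L_1$ risk for estimating the probability of remaining uncensored from $N$ observations. Up to constants, the minimax regret for choosing between two predictors from $n$ observations is at least $e_{n^2}+n^{-1/2}$ and at most $e_{\lfloor n/2\rfloor}+n^{-1/2}$. Neither sample size can be improved by an unbounded factor. In particular, root-$n$ regret forces $e_N=O(N^{-1/4})$. For baseline covariates and no deaths before the horizon, we also give a polynomial time version: a selector that works when a random half of the subjects escape censoring can be converted into an estimator of the censoring probability that uses $O(n^2)$ observations.

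## 1 Introduction

Studies that relate genetic markers to survival usually produce several predictors, from which one must be chosen. Without censoring, it suffices to compare average losses on a validation sample. With censoring, Keleş, van der Laan and Dudoit (2003), henceforth KLD, use inverse probability of censoring weighting (IPCW). Their Theorem 1 gives oracle performance under a condition, (A.5), on the rate at which the censoring mechanism is estimated.

That condition asks for an entire function of the covariates, although a choice between two predictors is a single bit. We ask how much of it a better selector could avoid.

When the outcome model is unrestricted, as in KLD, and guarantees are uniform over the model, the answer is a square root in the sample size. Under the conditions of Section 3, the regret attainable with $n$ subjects is never of smaller order than the error with which the censoring probability can be estimated from $n^2$ subjects. Some models attain this bound, and in others the simple IPCW bound cannot be improved.

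### 1.1 Upper and lower bounds with unknown censoring

Van der Laan and Dudoit (2003) gave finite sample oracle inequalities for IPCW and doubly robust losses. Munch and Gerds (2024) avoid a prespecified censoring estimator by evaluating survival and censoring models jointly, with an oracle inequality for an observed data loss.

The closest lower bounds concern the estimation of a mean with missing data. Robins and Ritov (1997) showed that uniform consistency fails when neither the outcome nor the missingness mechanism is restricted. Robins et al. (2009) obtained lower bounds on Hölder classes. Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) treated balls around given nuisance estimates. These quantitative results allow restrictions on the outcome, which ours do not, but each is built for a particular family of models. We know of no earlier bound that relates the two minimax problems for an arbitrary censoring model.

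### 1.2 Testing and learning

Kong and Valiant (2018) showed that attainable prediction error can sometimes be estimated from about the square root of the sample size needed to learn a predictor. Vadhan (2017) and Kothari and Livni (2018) convert refutation algorithms into learners by hybrid arguments and boosting. Our Theorem 2 follows their plan, and uses the stability of bagging (Soloff, Barber and Willett 2024) to keep the sample size quadratic.

The proof of Theorem 1 borrows three ideas. Sharing a rough outcome perturbation between two hypotheses comes from Robins et al. (2009). The use of the chain rule is a form of the pinning argument of Montanari (2008). Lemma 2 is a "less noisy" comparison in the sense of Körner and Marton (1977).

### 1.3 Outline of the paper

Section 2 defines the two minimax problems and Section 3 states the results. Section 4 gives examples that show the bounds are sharp. Section 5 contains the proofs, and Section 6 discusses their scope.

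## 2 Model selection with right censored data

**Data structure and model.** Follow-up ends at a time $\tau$. Let $T$ be the survival time and $X$ the history strictly before $\tau$. It contains baseline covariates $W$, any time-dependent covariates, and $T$ itself if $T<\tau$. A binary outcome $Z$ is recorded at $\tau$, with $Z=0$ if $T<\tau$. The main example is $Z=I(T>\tau)$.

The censoring time $C$ satisfies coarsening at random: its hazard at each time before $\tau$ depends on the full data only through the history up to that time. Let $O$ be the observed part of the history, together with $C$ if the subject is censored. Put $\Delta=I(T\ge\tau,\ C\ge\tau)$. We observe independent copies of $Y=(O,\Delta Z)$. If $\Delta=1$, we call the record *complete*. Then $O=X$, and $O$ lies in the space $\mathcal X$ of histories with $T\ge\tau$. All spaces are standard Borel.

A *design* $\xi=(F,G)$ consists of the law $F$ of $X$ and the censoring mechanism $G$. Let $P_\xi$ be the law of $O$. For $x\in\mathcal X$ write
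$$g_\xi(x)=P(C\ge\tau\mid X=x),\qquad m(x)=P(Z=1\mid X=x).$$
By coarsening at random, $m(x)$ is also the probability of $Z=1$ given the complete record $x$.

The model consists of an arbitrary set $\Xi$ of designs and all measurable functions $m:\mathcal X\to[0,1]$. For $Z=I(T>\tau)$, this leaves the probability of death at $\tau$ unrestricted.

**Risk and regret.** A predictor is a function $\psi(W)$ with $|\psi|\le2$. Its risk is $\theta(\psi)=E(Z-\psi(W))^2$. A selector is any rule, possibly randomized, that receives two predictors and $Y_1,\dots,Y_n$ and returns one of the predictors. Its regret is the risk of that predictor minus the smaller of the two risks.

We will often use the constants $a\pm\frac12$, for which
$$\theta(a-\tfrac12)-\theta(a+\tfrac12)=2(EZ-a).\tag{1}$$

**Benchmarks.** A selector is *$\rho$-accurate* if, for every $\xi\in\Xi$, every $m$ and every pair of predictors, its regret is at most $\rho$ with probability at least $3/4$. Let $\rho_n$ be the infimum of the $\rho$ for which such a selector exists. Define $\rho_n^0$ in the same way, with only constant predictors allowed. For the measure $\nu$ introduced below, put
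$$e_N=\inf_{\hat g}\sup_{\xi\in\Xi}E_\xi\|\hat g-g_\xi\|_1,\qquad \|u\|_1=\int|u|\,d\nu,$$
where $\hat g$ is based on $O_1,\dots,O_N$. Selectors and estimators may depend on $\Xi$ and $\nu$.

## 3 Main results

Assumption (B.1) below is the positivity condition of KLD at the horizon. Assumption (B.2) makes the covariate laws comparable with a reference measure. For example, it holds if $X$ has only baseline covariates, $W\sim\nu$ and $P(T\ge\tau\mid W)\ge\delta$. Assumption (B.3) is needed only for a minimax theorem. No smoothness, convexity or entropy condition is placed on $\Xi$.

**Theorem 1.** *Suppose that, for some $\delta\in(0,1]$ and some probability measure $\nu$ on $\mathcal X$:*

- *(B.1) $g_\xi\ge\delta$ for all $\xi\in\Xi$;*
- *(B.2) for all $\xi\in\Xi$, the restriction of $F$ to $\mathcal X$ has a $\nu$-density $s_\xi$ with $\delta\le s_\xi\le1/\delta$;*
- *(B.3) the family $\{P_\xi\}$ is dominated by a $\sigma$-finite measure.*

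*Then there are positive constants $c_\delta,C_\delta$, depending only on $\delta$, such that for all $n\ge2$,*
$$c_\delta\big(e_{n^2}+n^{-1/2}\big)\ \le\ \rho_n^0\ \le\ \rho_n\ \le\ C_\delta\big(e_{\lfloor n/2\rfloor}+n^{-1/2}\big).\tag{2}$$

The upper bound is the IPCW argument of KLD. The lower bound is the new part. It has the following consequences for rates and for oracle inequalities.

**Corollary 1.** *Assume (B.1)–(B.3).*

*(a) If $\rho_n^0=O(n^{-\beta})$, then $e_N=O(N^{-\beta/2})$. In particular, root-$n$ regret requires $e_N=O(N^{-1/4})$.*

*(b) Take $EZ$ as the parameter of interest, so that $\theta_{opt}=\mathrm{Var}(Z)$, and let $\psi_k=k/K$ for $k=0,\dots,K$. Suppose that a rule $\hat k$ based on $n$ observations satisfies*
$$\theta(\psi_{\hat k})-\theta_{opt}\le\lambda\min_k\{\theta(\psi_k)-\theta_{opt}\}+r_n$$
*with probability at least $3/4$, for all $\xi$ and $m$. Then $e_{n^2}^2\le C'_\delta(\lambda K^{-2}+r_n)$.*

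In part (b), the oracle excess risk is at most of order $K^{-2}$. KLD ask, roughly, that the squared error of the censoring estimator be negligible relative to that risk. Part (b) makes a corresponding condition at sample size $n^2$ necessary, for any finite oracle factor $\lambda$.

The proof of Theorem 1 does not construct the estimator of $g$. The next theorem does, in a narrower setting and with a weaker error bound. Let $G^\circ$ be the mechanism that applies $G$ with probability $1/2$ and otherwise leaves the subject uncensored. The selector is not told which case occurred. The probability of remaining uncensored under $G^\circ$ is $(1+g)/2$.

**Theorem 2.** *Let $X=W$ have law $H$, and let $T\ge\tau$. There is an algorithm, which uses a selector as a subroutine and needs no knowledge of $H$ or $G$, with the following property. Suppose that $n^{-1/2}\le\rho\le1/100$, and that at the design $(H,G^\circ)$ the selector is $\rho$-accurate for constant predictors. From $O(n^2)$ observations of the design $(H,G)$, with $O(n^4)$ calls to the selector and polynomially many other operations, the algorithm returns $\hat g$ such that*
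$$\int(\hat g-g)^2\,dH\le103\rho$$
*with probability at least $3/4$. Evaluating $\hat g$ at a point takes $O(n^2)$ calls.*

KLD cite logic regression on binary markers as a motivation. Suppose that the censoring follows such a model.

**Corollary 2.** *Let $W\in\{0,1\}^d$ have an arbitrary law, and let $T\ge\tau$. Let censoring occur only at time $\tau/2$, with $g=(1+b)/2$ for an unknown Boolean formula $b$ with at most $\ell$ leaves. Then regret $O(\sqrt{\ell\log(2d)/n})$ is attainable. However, unless RSA can be inverted in probabilistic polynomial time, no selector that uses time and sample size polynomial in $d$ and $\ell$ is $10^{-4}$-accurate over this model, even for constant predictors.*

## 4 Examples

In both examples $X=W$, $T\ge\tau$, censoring occurs only at time $\tau/2$, and $\delta=1/2$.

**The sample size $n^2$ cannot be reduced.** Let $W$ be uniform on $[0,1]^d$. Let $g$ range over the functions with values in $[1/2,1]$ and $\alpha$-Hölder constant at most one, where $0<\alpha\le1$. The classical regression rate gives $e_N\asymp N^{-\alpha/(2\alpha+d)}$ (Stone 1982). We show that
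$$\rho_n\asymp e_{n^2}+n^{-1/2},\tag{3}$$
using the second order construction of Robins et al. (2008).

Put $V=\Delta Z\{\psi_1(W)-\psi_2(W)\}$ and $p(w)=E(V\mid W=w)$. Then
$$\theta(\psi_1)-\theta(\psi_2)=\int(\psi_1^2-\psi_2^2)-2\int p/g.$$
Split the sample into three parts. The first gives a histogram estimator $\hat g\in[1/2,1]$ with $E\int(\hat g-g)^2=O(n^{-2\alpha/(2\alpha+d)})$. We have
$$1/g=2/\hat g-g/\hat g^2+O\big((g-\hat g)^2\big).$$
Estimate $\int p/\hat g$ by a sample mean over the second part.

Now partition $[0,1]^d$ into cubes of side $h$, and let $K_h(w,w')$ equal $h^{-d}$ if $w,w'$ share a cube and zero otherwise. Estimate $\int pg/\hat g^2$ by averaging
$$V_i\,\hat g(W_i)^{-2}K_h(W_i,W_j)\,\Delta_j$$
over $i$ in the second part and $j$ in the third. Given $\hat g$, the bias is $O(h^\alpha)$ and the variance is $O(n^{-1}+n^{-2}h^{-d})$. Taking $h\asymp n^{-2/(2\alpha+d)}$ gives the upper bound in (3), and Theorem 1 gives the lower bound.

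If $\alpha<d/2$, it follows that $\rho_n/e_N\to0$ whenever $N=o(n^2)$. If $\alpha=d/2$, it follows that the exponent $1/4$ in Corollary 1(a) is sharp.

**The sample size $n/2$ cannot be increased by an unbounded factor.** Let $W$ be uniform on $\{0,1\}^{2n}$, and let $b_S(W)$ be the parity of the coordinates in $S$. The model contains $g\equiv3/4$ and $g=1-b_S/2$ for every nonempty $S$. These $4^n$ functions are at least $1/4$ apart in $L_2$. Least squares and Hoeffding's inequality give $e_N\le4^ne^{-cN}$ for an absolute $c>0$, so $e_N\to0$ if $N/n\to\infty$.

Consider two hypotheses. Under the first, $S$ is uniformly random, $g=1-b_S/2$ and $m=1-b_S$, so that $EZ=1/2$. Under the second, $g\equiv3/4$ and $m\equiv2/3$, so that $EZ=2/3$.

If $W_1,\dots,W_n$ are linearly independent over $\mathbb F_2$, their parities on a uniformly random set are independent fair bits. The observations are then censored, complete with $Z=0$, or complete with $Z=1$, independently and with probabilities $\frac14,\frac14,\frac12$ under both hypotheses. Allowing for linear dependence and for the excluded empty set, the total variation distance is at most $2^{1-n}$. By (1) with $a=7/12$, we have $\rho_n^0\ge1/6$ for $n\ge3$.

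## 5 Proofs of the theorems and corollaries

**Proof of Corollary 1.** For (a), apply Theorem 1 with $n=\lfloor\sqrt N\rfloor$ and use the monotonicity of $e_N$.

For (b), the assumed inequality implies $|\psi_{\hat k}-EZ|\le\gamma$, where $\gamma=(\lambda K^{-2}+r_n)^{1/2}$. Given two constants in $[-2,2]$, choose the one closer to $\psi_{\hat k}$. The regret is at most $8\gamma$, so $\rho_n^0\le8\gamma$. Apply Theorem 1. □

**Proof of Corollary 2.** There are at most $(C_1d)^\ell$ formulas, for an absolute constant $C_1$. Least squares over this finite class has expected squared error $O(\ell\log(2d)/n)$. The IPCW argument at the start of Section 5.1 gives the first claim.

For the second claim, let $G$ censor a subject exactly when $b(W)=0$. An observation from $(H,G)$ is then a labelled example $(W,b(W))$, and $G^\circ$ is the mechanism in the corollary. We may take $n\ge10^8$ by letting the selector ignore surplus observations. Theorem 2, followed by rounding $\hat g$ at $1/2$, predicts $b$ in polynomial time with error below $0.05$, for every $H$. Repetition and validation raise the success probability as desired.

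Kearns and Valiant (1994) proved that polynomial time distribution-free learning of Boolean formulas, even weakly and with any efficiently evaluable hypothesis, yields a probabilistic polynomial time algorithm for inverting RSA. □

### 5.1 Proof of Theorem 1

**Upper bound.** Compute $\hat g\in[\delta,1]$ from $\lfloor n/2\rfloor$ observations. On the remaining observations, minimize the average of
$$\psi(W)^2-2\psi(W)\Delta Z/\hat g(O)$$
over the two predictors. Given $\hat g$, this estimates $\theta(\psi)-EZ^2$ with bias at most
$$4\int s_\xi\,|g_\xi/\hat g-1|\,d\nu\le4\delta^{-2}\|\hat g-g_\xi\|_1$$
and standard deviation $O(\delta^{-1}n^{-1/2})$. Markov's inequality gives the upper bound.

**The term $n^{-1/2}$.** Fix $\xi$ and take $m\equiv\frac12\pm\frac1{8\sqrt n}$. By Pinsker's inequality, the two sample laws are at total variation distance less than $1/2$. No selector is therefore correct with probability $3/4$ under both. Using (1) with $a=\frac12\int s_\xi\,d\nu$ gives
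$$\rho_n^0\ge\delta/(4\sqrt n).\tag{4}$$

**The term $e_{n^2}$.** Put $\rho=\max(2\rho_n^0,n^{-1/2})$, and fix a selector that is $\rho$-accurate for constants. Write $w_\xi=1/g_\xi\in[1,1/\delta]$. Since $|g-g'|\le|1/g-1/g'|$, it is enough, by (4), to estimate $w_\xi$ with $L_1$ risk $O(\rho)$ from $n^2$ observations.

We use the following reduction: the minimax risk for estimating $w_\xi$ equals the supremum of the Bayes risks over finitely supported priors. To see this, let $\mu$ be a probability measure that dominates the $P_\xi$. The estimators with values in $[1,1/\delta]$ form a weakly compact convex subset of $L_2(\mu^N\otimes\nu)$. Each risk is convex and norm continuous on this set, and hence weakly lower semicontinuous. The minimax theorem of Fan (1953) allows the exchange of infimum and supremum for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. The reduction follows. In particular, we may assume that $\Xi$ is finite.

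The main step is the next lemma, which is proved below.

**Lemma 1.** *There is $A=A(\delta)$ with the following property. Suppose that $\Xi'\subset\Xi$ is finite, that $w_0$ takes values in $[1,1/\delta]$, and that $\|w_\xi-w_0\|_1\le r$ on $\Xi'$, where $A\rho\le r\le1/\delta$. Then some estimator based on at most $An^2\rho/r$ copies of $O$ satisfies*
$$\max_{\xi\in\Xi'}E_\xi\|\hat w-w_\xi\|_1\le r/64.$$

Let $r_k=2^{-k}/\delta$, and let $\kappa\ge0$ be the largest integer with $r_\kappa\ge32A\rho$. If there is no such integer, the estimator $\hat w\equiv1$ suffices. Otherwise start from $\hat w_0\equiv1$ and proceed through stages $k=0,\dots,\kappa$.

At stage $k$, let $\Xi_k=\{\xi:\|w_\xi-\hat w_k\|_1\le r_k\}$. Apply the estimator of Lemma 1 for $\Xi_k$ to each of $8(\kappa-k+1)$ fresh samples. Let $\hat w_{k+1}$ be the first $w_\xi$, $\xi\in\Xi_k$, that is within $r_k/8$ of more than half of these estimates. If there is none, put $\hat w_{k+1}=\hat w_k$.

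Suppose that the true design lies in $\Xi_k$. Each estimate is then within $r_k/8$ of the truth with probability at least $7/8$. By Hoeffding's inequality, a majority are, except with probability at most $4^{-(\kappa-k+1)}$. In that case $\hat w_{k+1}$ is within $r_k/4$ of the truth, so the true design lies in $\Xi_{k+1}$.

We always have $\|\hat w_{k+1}-\hat w_k\|_1\le r_k$. A first failure at stage $k$ therefore leaves a final error of at most $3r_k$. Consequently
$$E_\xi\|\hat w_{\kappa+1}-w_\xi\|_1\le r_\kappa+3r_\kappa\sum_{j\ge0}2^j4^{-j-1}\le3r_\kappa\le192A\rho.$$
The number of observations used is at most
$$\sum_{k=0}^{\kappa}8(\kappa-k+1)\frac{An^2\rho}{r_k}\le\frac{n^2}{4}\sum_{j\ge0}(j+1)2^{-j}=n^2.$$
This proves the theorem. □

We now turn to the lemmas. Put $c_0=\delta^2/2$, and regard $\nu$ as a law on complete records. On these records, $P_\xi$ has $\nu$-density $q_\xi=s_\xi g_\xi\ge2c_0$. Hence
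$$P_\xi=(1-c_0)P_\xi^*+c_0\nu\tag{5}$$
for a probability measure $P_\xi^*$. The next lemma says that removing the known component $c_0\nu$ adds little information. Below, $I$ denotes mutual information and $\mathrm{KL}$ denotes Kullback–Leibler divergence.

**Lemma 2.** *Let $\xi$ have a finitely supported prior, and let $U$ be a function of $\xi$. Given $\xi$, let the $O_i$ be independent with law $P_\xi$, and let the $O_i^*$ be independent with law $P_\xi^*$. Then*
$$I(U;O_1^*,\dots,O_n^*)\le2\,I(U;O_1,\dots,O_{8n}).$$

**Proof.** Let $P,Q$ be mixtures of the $P_\xi$, and let $P^*,Q^*$ be the corresponding mixtures of the $P_\xi^*$. In terms of densities, $\mathrm{KL}(P\|Q)=\int\varphi(p,q)$, where
$$\varphi(p,q)=p\log(p/q)-p+q=\int_q^p\frac{p-y}{y}\,dy\ge0.$$
The function $\varphi$ is homogeneous of degree one. For $p,q\ge2c_0$, the integral formula gives $\varphi(p-c_0,q-c_0)\le2\varphi(p,q)$. On incomplete records nothing is subtracted in (5). Therefore
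$$\mathrm{KL}(P^*\|Q^*)\le\frac2{1-c_0}\mathrm{KL}(P\|Q)\le4\,\mathrm{KL}(P\|Q).$$
It follows that $I(U;O_1^*)\le4I(U;O_1)$ under every prior.

Let $O_i^\dagger$ equal $O_i^*$ with probability $1/4$ and be blank otherwise. Then $I(U;O_1^\dagger)\le I(U;O_1)$ under every prior. Conditioning on the other observations only changes the prior. By the chain rule, we may thus replace the observations one at a time to obtain
$$I(U;O_1^\dagger,\dots,O_{8n}^\dagger)\le I(U;O_1,\dots,O_{8n}).$$
With probability at least $1/2$, independently of $\xi$, at least $n$ of the $O_i^\dagger$ are not blank. The left side is therefore at least $\frac12I(U;O_1^*,\dots,O_n^*)$. □

**Proof of Lemma 1.** By the minimax reduction, it suffices to bound the Bayes risk for an arbitrary prior on $\Xi'$. Set
$$\varepsilon=\frac1{4000},\qquad\eta=\varepsilon r,\qquad t=\frac{\rho}{c_0\eta},\qquad M=\Big\lceil\frac{nt}{\varepsilon}\Big\rceil.$$
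We require $A\ge1/(c_0\varepsilon)$. Then $t\le1$ and $\eta\ge\rho$, so $n\rho\eta\ge1$. Also $nt\ge1$.

*Step 1: side information of small entropy.* Define
$$z_\xi=\lfloor(w_\xi-w_0)/\eta\rfloor,\qquad\tilde w_\xi=w_0+\eta z_\xi.$$
Let $x_1,x_2,\dots$ be independent draws from $\nu$, independent of everything else. Put $\mathbf x=(x_1,\dots,x_{2M})$ and $U=(z_\xi(x_i))_{i\le2M}$.

Each coordinate of $U$ is an integer with expected absolute value at most $1+1/\varepsilon$. Its entropy is therefore bounded by an absolute constant $h_0\ge1$, and the entropy of $U$ is at most $2Mh_0$.

Draw $J=\lceil8Mh_0/\varepsilon^2\rceil$ blocks $B_1,\dots,B_J$, each consisting of $8n$ observations from $P_\xi$. The total $8nJ$ is at most $An^2\rho/r$ if $A(\delta)$ is large enough. By the chain rule,
$$\sum_{j=1}^JI(U;B_j\mid B_1,\dots,B_{j-1},\mathbf x)\le2Mh_0.$$
Fix $j$ for which the summand is at most $2Mh_0/J$, and write $\mathcal H=(B_1,\dots,B_{j-1},\mathbf x)$. Let $\mathbf O^*$ be a fresh sample of size $n$ from $P_\xi^*$. Lemma 2, applied conditionally on $\mathcal H$, gives
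$$I(U;\mathbf O^*\mid\mathcal H)\le\varepsilon^2/2.\tag{6}$$

*Step 2: two indistinguishable experiments.* Given $\mathcal H$, draw $\xi_1,\xi_2$ independently from the posterior. Use subscripts 1 and 2 for the associated $w$, $\tilde w$, $z$, $q$ and $U$. In experiment $i\in\{1,2\}$, draw $\mathbf O^*$ from $P_{\xi_i}^*$.

Compare the law of $(\mathcal H,U_1,U_2,\mathbf O^*)$ with the law under which the last three components are conditionally independent given $\mathcal H$, with the same conditional marginals. This reference law is the same in both experiments. In each experiment, the divergence from it is the left side of (6). By Pinsker's inequality, the two experiments are at total variation distance at most $\varepsilon$.

*Step 3: an outcome law that separates them.* Define
$$u=I(z_1>z_2),\qquad m_i=tc_0u/q_i\in[0,1].$$
Under $(\xi_i,m_i)$ we have
$$EZ=tc_0\int uw_i\,d\nu.\tag{7}$$
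By (5), an observation from $(\xi_i,m_i)$ can be generated as follows.

- With probability $1-c_0$, take the next element of $\mathbf O^*$, with $\Delta Z=0$.
- With probability $c_0(1-t)$, take a fresh complete record from $\nu$, with $Z=0$.
- With probability $c_0t$, take the next of $x_{M+1},x_{M+2},\dots$ as a complete record $x$, with $Z=u(x)$.

Generate $n$ observations in this way. The rule is the same in both experiments. By Markov's inequality, the third option is used more than $M$ times with probability at most $\varepsilon$. Outside that event, the sample is a randomized function of $(\mathcal H,U_1,U_2,\mathbf O^*)$.

*Step 4: applying the selector.* Put
$$D=\int u(w_1-w_2)\,d\nu,\qquad b=\frac12\int u(w_1+w_2)\,d\nu.$$
Let $\hat D$ and $\hat b$ be the corresponding averages over $x_1,\dots,x_M$, with $\tilde w_i$ in place of $w_i$. They are functions of $(\mathcal H,U_1,U_2)$. Rounding contributes an error of at most $\eta$ to each. By Chebyshev's inequality, the event
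$$\mathcal E=\{|\hat D-D|\le2\eta,\ |\hat b-b|\le2\eta\}$$
fails with probability at most $2/(\delta^2M\eta^2)\le\varepsilon$. The last inequality uses $n\rho\eta\ge1$.

Give the selector the sample from Step 3 and the constants $a\pm\frac12$, where $a=tc_0\hat b$. Note that $|a|\le1$. Conditionally on $\xi_1,\xi_2$ and $x_1,\dots,x_M$, the constants are fixed and the observations are independent draws from $(\xi_i,m_i)$.

On $\mathcal A=\mathcal E\cap\{\hat D\ge10\eta\}$ we have $D\ge8\eta$. By (7), $EZ-a\ge2\rho$ in experiment 1 and $EZ-a\le-2\rho$ in experiment 2. By (1), the selector then chooses the larger constant with conditional probability at least $3/4$ in experiment 1, and at most $1/4$ in experiment 2.

Let $\phi$ indicate that $\hat D\ge10\eta$, that the third option is used at most $M$ times, and that the larger constant is chosen. Then
$$E_1\phi\ge\tfrac34P(\mathcal A)-\varepsilon,\qquad E_2\phi\le\tfrac14P(\mathcal A)+\varepsilon.$$
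Step 2 gives $E_1\phi-E_2\phi\le\varepsilon$. Hence $P(\mathcal A)\le6\varepsilon$, and so $P(D>12\eta)\le7\varepsilon$.

*Step 5: the Bayes risk.* We have $D\le2r$ and $\int(w_1-w_2)_+\,d\nu\le D+\eta$. Since $\xi_1$ and $\xi_2$ are exchangeable,
$$E\|w_1-w_2\|_1\le2(13\eta+14\varepsilon r)=54\varepsilon r<r/64.$$
By Jensen's inequality, the posterior mean of $w_\xi$ given $B_1,\dots,B_{j-1}$ has Bayes risk at most this quantity. □

### 5.2 Proof of Theorem 2

Norms and inner products are now those of $L_2(H)$. The algorithm starts from $f\equiv1/2$ and runs $100n$ rounds, each with fresh observations. Put $\mathcal V(f)=\mathrm{Var}_H(g-f)\le1$. We describe one round, conditionally on the current function $f$, which takes values in $[0,1]$.

*Centering.* Add to $f$ the average of $\Delta-f(W)$ over $50n$ observations. Call the result $\tilde f$; its values lie in $[-1,2]$. With $\mu=\int(g-\tilde f)\,dH$, we have
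$$\|g-\tilde f\|^2=\mathcal V(f)+\mu^2,\qquad E\mu^2\le\frac1{50n},\qquad P(|\mu|>2\rho)\le\frac1{200}.\tag{8}$$

*Simulated outcomes.* Put $\beta=(1+\tilde f)/24\in[0,1/8]$. For $t\in[0,1]$, transform an observation by tossing a fair coin.

- On heads, keep its censoring. If it is uncensored, let $Z$ be a fair bit.
- On tails, declare it uncensored, and let $Z=1$ with probability $\frac12-t\beta(W)\{\Delta-\tilde f(W)\}\in[\frac14,\frac34]$. Here $\Delta$ is the original indicator.

The result is an observation from the design $(H,G^\circ)$, with
$$m_t=\frac12-t\beta\,\frac{g-\tilde f}{1+g},\qquad E_tZ=\frac12+\frac t{24}\left\{\int\frac{(g-\tilde f)^2}{1+g}\,dH-\mu\right\}.$$
Thus $E_0Z=\frac12$. If $\mathcal V(f)\ge100\rho$ and $|\mu|\le2\rho$, then $E_1Z\ge\frac12+2\rho$.

*Bagging the selector.* Take $8n$ transformed observations and retain each independently with probability $1/2$. Run the selector on the first $n$ retained, with the constants $a\pm\frac12$ for $a=\frac12+\rho$. Let $\phi$ indicate that it chooses the larger constant. If fewer than $n$ are retained, put $\phi=0$; this has probability at most $e^{-9n/4}<0.11$.

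Let $\Phi$ be the mean of $\phi$ over the retention variables and the selector's randomness. Put $\Gamma=E_1\Phi-E_0\Phi$. By (1), we always have $\Gamma\ge-1/4$. If $\mathcal V(f)\ge100\rho$ and $|\mu|\le2\rho$, then $\Gamma\ge2/5$.

Let $h_i(w)$ be the value of $\Phi$ when observation $i$ is replaced by the complete record $w$ with $Z=1$, minus its value for the same record with $Z=0$. Differentiating the product law in $t$ gives
$$\frac d{dt}E_t\Phi=-\frac12\sum_{i=1}^{8n}E_t\langle\beta h_i,\,g-\tilde f\rangle.\tag{9}$$

Let $\sigma_i=1$ if observation $i$ is retained and $\sigma_i=-1$ otherwise. Let $\Phi^{-i}$ be defined like $\Phi$, but conditionally on $\sigma_i=-1$. It does not depend on observation $i$. For fixed observations, $\Phi-\Phi^{-i}=E(\phi\sigma_i)$, so Bessel's inequality gives
$$\sum_i(\Phi-\Phi^{-i})^2\le1.$$
Given $W_i$, each of the two complete records has probability at least $1/8$. Hence
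$$\sum_iE_t\|h_i\|^2\le16\sum_iE_t(\Phi-\Phi^{-i})^2\le16.\tag{10}$$

*Updating.* Draw $t$ uniformly from $[0,1]$ and $i$ uniformly from $\{1,\dots,8n\}$, and form the transformed sample. Approximate $h_i$ by an average $\hat h$ over $n$ independent draws of the retention variables and the selector's randomness. Store these draws. The approximation is unbiased and has variance at most $1/n$ at each point.

Put $v=-\beta\hat h$. Conditionally on $\tilde f$, (9) and (10) give
$$E\langle v,g-\tilde f\rangle=\frac{\Gamma}{4n},\qquad E\|v\|^2\le\frac3{64n}.$$
Let the next iterate $f'$ be $\tilde f+v$, truncated to $[0,1]$. Truncation cannot increase the distance to $g$. If $\mathcal V(f)\ge100\rho$, then (8) gives $E\Gamma\ge0.39$, and therefore
$$E\,\mathcal V(f')\le\mathcal V(f)+\frac1{50n}-\frac{0.39}{2n}+\frac3{64n}\le\mathcal V(f)-\frac1{10n}.$$

*Stopping.* By optional stopping, the expected number of rounds needed to reach $\mathcal V(f)<100\rho$ is at most $10n$. With probability at least $0.9$, one of the $100n$ rounds therefore starts from such an $f$. By (8), the first such round has $\|g-\tilde f\|^2\le101\rho$, except with probability $1/200$.

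Choose $\hat g$ among the centered functions $\tilde f$ by least squares for predicting $\Delta$, using $O(n^2)$ further observations. Since $\rho\ge n^{-1/2}$, Hoeffding's inequality and a union bound show that, with probability at least $0.99$, all the empirical risks are within $\rho$ of their means. Thus $\|\hat g-g\|^2\le103\rho$ with probability greater than $3/4$.

Each round uses $O(n)$ observations. Evaluating all the iterates at one point takes $O(n^2)$ calls to the selector, and they are evaluated at $O(n^2)$ points in total. This gives the stated costs. □

## 6 Discussion

Theorem 1 limits how far the censoring condition of KLD can be weakened while the outcome model stays unrestricted. Any lower bound for estimating the censoring probability in $L_1$, in a model satisfying (B.1)–(B.3), becomes a lower bound for selection once $N$ is replaced by $n^2$. This covers doubly robust selectors, higher order corrections, and methods that never form censoring weights.

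The bounds are uniform over the model, so they do not exclude better behaviour at an individual distribution. They also depend on the freedom of $m$. If the outcome regression is restricted, double robustness can give smaller regret.

Theorem 2 is weaker than Theorem 1 in its setting, in its use of $G^\circ$, and in its error bound, which is of order $\sqrt\rho$ in $L_2$. We do not know whether an $L_1$ error of order $\rho$ can be obtained by a polynomial time reduction.
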